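# The optimal order of local sensitivity analysis for Bayesian inverse problems with bounded priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local sensitivity analysis of order $n$ approximates a posterior mean from the first $n$ moments of the prior. We determine how large $n$ must be, in the worst case over bounded priors, for $K$ measurements with Gaussian noise and signal-to-noise ratio at most $S$. The critical order is
$$n_*=\sqrt{K^2+KS^2}-K.$$
The threshold is sharp as $\min\{K,S^2\}\to\infty$ if accuracy at typical data is required for all priors that are at most twice a nominal prior and generate the same data distribution. Every method of order $(1-\delta)n_*$ is then asymptotically no better than returning the reference value, already for linear problems. A modified expansion of order $(1+\delta)n_*$ has exponentially small error for linear problems and for analytic problems of small amplitude. For priors fixed before the data and any fixed tolerance, the optimal order is $n_*$ up to constant factors, for every $K$ and all large $S$.

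## 1. Introduction

### 1.1. Motivation

A Bayesian inverse problem asks for the conditional law of a parameter $\xi$ with prior $\mu$, given a measurement $\eta=Q(\xi)+\varepsilon$. If $\varphi$ is the density of the Gaussian noise $\varepsilon$, the posterior mean of a prediction function $R$ at $\eta=y$ is
$$\bar R_\mu(y)=\frac{\int R(x)\,\varphi(y-Q(x))\,d\mu(x)}{\int \varphi(y-Q(x))\,d\mu(x)}.\tag{1.1}$$
Dölz and Ebert [5] approximate (1.1) by a Taylor expansion at a reference point. Their second-order formula needs only the mean and covariance of the prior. Its error is of third order in the amplitude of the prior, with a constant that depends on the noise. They propose two improvements: raising the order [5, Section 3] and moving the reference point [5, Section 4].

Raising the order is not enough by itself. Let $Q(x)=Sx$ and $R(x)=x$, with unit noise and $\xi=\pm s$ equally likely. Then (1.1) equals $s\tanh(sSy)$, whose series in $s$ diverges at $s=1$ when $S|y|>\pi/2$. One may try to repair this by resummation or by other reference points. However, every such variant of order $n$ sees the prior only through its moments up to order $n$. We ask for the smallest $n$ at which any of them can work.

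### 1.2. Polynomial expansions in Bayesian inversion

For forward problems with log-normal coefficients, Bonizzoni and Nobile [2] study the divergence and optimal truncation of perturbation series. Zhang [21] relates analyticity of the scalar minimum mean-square error at zero signal-to-noise ratio to Gaussianity of the prior.

Polynomial approximations of the posterior density are analyzed by Schwab and Stuart [18], and they underlie the spectral likelihood expansions of Nagel and Sudret [14]. Lu, Morzfeld, Tu and Chorin [11] show that polynomial chaos surrogates can fail for informative data. These works concern particular expansions.

Owhadi, Scovel and Sullivan [16] show that finitely many prior moments can leave posterior values undetermined when the data are sufficiently precise. For Gaussian measurements, our results locate the number of moments at which this kind of indeterminacy ends.

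### 1.3. Moment matching for Gaussian mixtures

The denominator of (1.1) is a Gaussian location mixture. Such mixtures are close when their mixing laws share enough moments [6, 20]. For mixing laws on $[-S,S]$, the standard estimate requires about $4S^2$ moments [12, Lemma 1].

Ma, Wu and Yang [12] determine, up to constants, the number of components needed to approximate a one-dimensional mixture. It grows linearly in $S$ for wide supports, which agrees with our result for fixed $K$. Do and Dao [4] obtain the exponential rate at which a mixture density can be recovered from $n$ moments in dimension $o(n)$.

To the best of our knowledge, neither the joint dependence of the required order on $K$ and $S$ nor a sharp threshold has been determined for posterior means.

### 1.4. Contributions

We consider bounded priors, $K$ measurements, and a bound $S$ on the norm of the signal in units of the noise. Put $L=\min\{K,S^2\}$ and fix $\delta\in(0,1)$. Errors are averaged over the data and scaled so that returning the reference value has error at most one. The *mean error* refers to a prior fixed in advance. The *robust error* takes, at each datum, the worst prior that is at most twice the nominal one and generates the same data distribution.

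1. We construct an expansion of order $\lceil(1+\delta)n_*\rceil$ for which both errors are exponentially small in $L$ (Theorem 3.4). It uses the same derivatives and moments as the Taylor expansion of that order. It applies to linear problems, and to analytic problems whose amplitude is below a bound independent of the noise level.
2. For large $L$, every method of order $1\le n\le(1-\delta)n_*$ has worst-case robust error exponentially close to one. Its worst-case mean error is at least $(1-o(1))/n$, for a prediction measured in the maximum norm (Theorem 4.3). Both bounds hold for linear problems and methods that know $Q$ and $R$ completely.
3. For every $K$ and all large $S$, the least order with mean error below a fixed tolerance is comparable to $n_*\asymp\min\{S^2,S\sqrt K\}$ (Corollary 4.6). Here the lower bound uses a scalar prediction.

We do not determine the optimal constant in the third statement.

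Several ingredients are classical. Squares of zonal polynomials are a standard device on the sphere, see [7], and the weights in Lemma 3.1 come from the eigenvalues of the Gaussian kernel there [13]. Lemma 4.1 adapts the growth estimate for incomplete polynomials [9, 17]. The resulting relation between degree and angle is familiar from [8]. We also use the duality between moment matching and polynomial approximation [10], and Shannon's random coding argument [19].

### 1.5. Outline

Section 2 defines the problems, methods and errors. Section 3 constructs the expansion, and Section 4 proves the lower bounds. Section 5 discusses their meaning for computations, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Bayesian inverse problems

Let $X$ and $W$ be separable real Banach spaces, and let $B$ be the closed unit ball of $X$. We consider maps $Q\colon B\to\mathbb R^K$ and $R\colon B\to W$ and a prior $\mu$ on $B$. The reference point is $0$. After whitening, the noise is $\varepsilon\sim\mathcal N(0,I_K)$, independent of $\xi\sim\mu$. We write (1.1) as $\bar R_\mu=N_\mu/Z_\mu$. The denominator $Z_\mu$ is the density of the data.

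Given $S>0$ and $\rho\ge2$, we call $(Q,R,\mu)$ *admissible* if the following hold.

- The maps $Q$ and $R$ are continuous on $B$ and smooth near $0$.
- For each $x\in B$, the maps $s\mapsto Q(sx)$ and $s\mapsto R(sx)$ extend holomorphically from $[-1,1]$ to a neighborhood of $\{|s|\le\rho\}$, and
$$|Q(sx)|\le S|s|,\qquad \|R(sx)\|\le|s|\qquad\text{for }|s|\le\rho.\tag{2.1}$$

Here $|\cdot|$ is the Euclidean norm, and the complexification of $W$ carries a norm extending that of $W$. Linear maps with $\|Q\|\le S$ and $\|R\|\le1$ are admissible for every $\rho$.

**Remark 2.1.** This is the perturbation model of [5] after scaling. Let $\tilde Q$ and $\tilde R$ be holomorphic near $x_0$, with nonzero derivatives there. Suppose that the perturbation has norm at most $\alpha$ and that the noise covariance is $\sigma^2\Sigma_0$. Put
$$Q(x)=\frac{\Sigma_0^{-1/2}\big(\tilde Q(x_0+\alpha x)-\tilde Q(x_0)\big)}{\sigma},\qquad R(x)=\frac{\tilde R(x_0+\alpha x)-\tilde R(x_0)}{2\alpha\|\mathrm D_{x_0}\tilde R\|}.$$
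For small $\alpha$, Taylor's theorem gives (2.1) with
$$\rho=\alpha^{-1/2},\qquad S=\frac\alpha\sigma\,\|\Sigma_0^{-1/2}\mathrm D_{x_0}\tilde Q\|\,\big(1+\mathcal O(\sqrt\alpha)\big).$$
A lower bound on $\rho$ therefore restricts the amplitude $\alpha$ and leaves the noise level $\sigma$ free.

### 2.2. Methods of order $n$

Two priors have the same moments up to order $n$ if they give the same integral to $x\mapsto T(x,\dots,x)$ for every bounded $j$-linear form $T$ with $j\le n$.

A *method of order $n$* assigns to each admissible problem a measurable function $A_\mu\colon\mathbb R^K\to W$. It may depend on $Q$ and $R$ arbitrarily. We require only that $A_\mu=A_{\mu'}$ whenever $\mu$ and $\mu'$ have the same moments up to order $n$.

This includes Taylor expansions of order $n$ and all their resummations. It also includes changes of the reference point that are computed from the data and these moments. In particular, the iteration of [5, Section 4] has order two, however many steps are taken.

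Let $\mathcal C(\mu)$ be the set of priors $\mu'\le2\mu$ under which $Q(\xi)$ has the same law as under $\mu$. Classes defined by such density bounds are standard in robust Bayesian analysis [3]. Every $\mu'\in\mathcal C(\mu)$ has $Z_{\mu'}=Z_\mu$, so any datum is equally plausible under all of them.

The optimal mean error and the optimal robust error are
$$\mathcal E_n=\inf_A\sup_{(Q,R,\mu)}\int\|A_\mu(y)-\bar R_\mu(y)\|\,Z_\mu(y)\,dy,$$
$$\mathcal E_n^{\rm rob}=\inf_A\sup_{(Q,R,\mu)}\int\sup_{\mu'\in\mathcal C(\mu)}\|A_{\mu'}(y)-\bar R_{\mu'}(y)\|\,Z_\mu(y)\,dy.$$
The infima run over methods of order $n$. The outer suprema run over all $X$, $W$ and admissible problems with the given $K,S,\rho$. The second integral is an upper integral. The method $A=0$ shows that $\mathcal E_n\le\mathcal E_n^{\rm rob}\le1$.

### 2.3. The critical order

Throughout, $L=\min\{K,S^2\}$, and $n_*$ is the positive solution of
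$$n_*(n_*+2K)=KS^2.\tag{2.2}$$
From $n_*=S^2/(1+\sqrt{1+S^2/K})$ we obtain
$$\tfrac25L\le\tfrac25S\sqrt L\le n_*\le S\sqrt L,\qquad n_*\le S^2/2.\tag{2.3}$$

## 3. Expansions of optimal order

We replace the Gaussian likelihood by a polynomial and then expand the numerator and denominator of (1.1) separately.

### 3.1. A polynomial likelihood

The Fourier transform of $\sqrt{\varphi(\cdot-w)}$ depends on $w$ through a plane wave. We first estimate the expansion of this wave in spherical harmonics.

Put $d=K+2$ and $\nu=K/2$. Let $\beta(u)\propto(1-u^2)^{(K-1)/2}$ be the density of one coordinate of a uniform point on $\mathbb S^{d-1}$. Its orthonormal polynomials $P_j$ are multiples of the Gegenbauer polynomials $C_j^\nu$. For $T>0$ and $\omega\sim\mathcal N(0,I_d/4)$, define
$$\kappa=\frac{T^2}4,\qquad c_j(t)=\int_{-1}^1e^{itu}P_j(u)\beta(u)\,du,\qquad a_j=\mathbb E\,\big|c_j(T|\omega|)\big|^2.$$
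Parseval's identity gives $\sum_ja_j=1$.

**Lemma 3.1.** *If $\lambda>1$ and $j(j+K)\ge\lambda K\kappa$, then*
$$a_{j+1}\le a_j\exp\Big(-\frac{1-1/\lambda}{\sqrt2}\min\Big\{1,\frac{j+\nu}\kappa\Big\}\Big).$$

*Proof.* For unit vectors $v,v'$ with $u=v\cdot v'$, the Funk–Hecke formula gives
$$e^{-\kappa(1-u)}=\mathbb E\,e^{iT(v-v')\cdot\omega}=\sum_ja_j\frac{C_j^\nu(u)}{C_j^\nu(1)}.$$
We compare this with Gegenbauer's expansion [15, §10.23],
$$e^{\kappa u}=\Gamma(\nu)(2/\kappa)^\nu\sum_j(j+\nu)I_{j+\nu}(\kappa)C_j^\nu(u),$$
where $I_t$ is the modified Bessel function. Since $C_j^\nu(1)=\binom{j+K-1}j$, we find
$$\frac{a_{j+1}}{a_j}=\frac{j+1+\nu}{j+\nu}\,\frac{j+K}{j+1}\,\frac{I_{j+\nu+1}(\kappa)}{I_{j+\nu}(\kappa)}\le\frac{j+K}j\,\frac{I_{j+\nu+1}(\kappa)}{I_{j+\nu}(\kappa)}.$$
For $t\ge0$, Amos [1] gives
$$\frac{I_{t+1}(\kappa)}{I_t(\kappa)}\le\frac{\kappa}{t+\sqrt{t^2+\kappa^2}}=e^{-\operatorname{arsinh}(t/\kappa)}.$$
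With $z=(j+\nu)/\kappa$, the hypothesis yields
$$\sinh\log\frac{j+K}j=\frac{K(j+\nu)}{j(j+K)}\le\frac z\lambda.$$
Hence
$$\log\frac{a_{j+1}}{a_j}\le\operatorname{arsinh}\frac z\lambda-\operatorname{arsinh}z\le-\Big(1-\frac1\lambda\Big)\frac z{\sqrt{1+z^2}}.$$
The last fraction is at least $\min\{1,z\}/\sqrt2$. ∎

**Theorem 3.2.** *Let $\delta\in(0,1]$. There is a polynomial $w\mapsto p(w,\cdot)$ on $\mathbb R^K$ of degree at most $(1+\delta)n_*$, with coefficients in $L^1(\mathbb R^K)$, such that*
$$\sup_{|w|\le S}\int|p(w,y)-\varphi(y-w)|\,dy\le\min\big\{1,\;6\delta^{-1/4}e^{-\delta^2L/180}\big\}.$$

*Proof.* If the minimum equals one, take $p=0$. Otherwise set
$$T^2=(1+\delta/4)S^2,\quad \ell_*=n_*/2,\quad \ell=\lfloor(1+\delta)\ell_*\rfloor,\quad j_0=\lceil(1+\delta/2)\ell_*\rceil.$$

*The tail of the weights.* By (2.2), $\ell_*(\ell_*+K)=KS^2/4$. Lemma 3.1 therefore applies to all $j\ge j_0$ with $\lambda=(1+\delta/2)/(1+\delta/4)$, and $1-1/\lambda\ge\delta/6$. Thus $a_{j+1}\le e^{-\gamma}a_j$ for $j\ge j_0$, where
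$$\gamma=\frac\delta9\min\Big\{1,\frac{\ell_*+\nu}\kappa\Big\}.$$
We have $\ell_*\ge L/5$ and $\ell_*(\ell_*+\nu)/\kappa\ge2K/5$, so $\gamma\ell_*\ge\delta L/45$. Since $\ell+1-j_0\ge\max\{0,\delta\ell_*/2-1\}$, it follows that
$$\sum_{j>\ell}a_j\le e^{-\gamma(\ell+1-j_0)}\sum_{j\ge j_0}a_j\le e^{1/9}e^{-\delta^2L/90}.\tag{3.1}$$

*Approximation of the plane wave.* For $|w|\le S$, put $v=(w,\sqrt\delta S/2,0)\in\mathbb R^d$. The added coordinate ensures that $\theta=|v|/T$ lies in $[\sqrt{\delta/5},1]$. Define
$$f_v(\omega)=\sum_{j\le\ell}c_j(T|\omega|)\,P_j\Big(\frac{v\cdot\omega}{T|\omega|}\Big).$$
This is a polynomial of degree at most $\ell$ in $v$, with coefficients bounded in $\omega$.

The argument of $P_j$ is independent of $|\omega|$ and has density $\theta^{-1}\beta(u/\theta)$. This density is at most $\theta^{-1}\beta(u)$, because $\beta$ is nonincreasing in $|u|$. By (3.1),
$$\mathbb E\,|f_v(\omega)-e^{iv\cdot\omega}|^2\le\theta^{-1}\sum_{j>\ell}a_j\le3\delta^{-1/2}e^{-\delta^2L/90}=:\Delta_0^2.$$
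In the case under consideration, $\Delta_0<1$.

*Squaring.* Let $g$ be the density of $\omega$, and let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$. The map
$$(\mathcal Uf)(\tilde y)=(2\pi)^{-d/2}\int e^{-i\tilde y\cdot\omega}f(\omega)\sqrt{g(\omega)}\,d\omega$$
is an isometry from $L^2(g\,d\omega)$ to $L^2(\mathbb R^d)$. It sends $e^{iv\cdot\omega}$ to $\sqrt{\varphi_d(\tilde y-v)}$. The Cauchy–Schwarz inequality gives
$$\big\||\mathcal Uf_v|^2-\varphi_d(\cdot-v)\big\|_{L^1}\le\Delta_0(2+\Delta_0)\le6\delta^{-1/4}e^{-\delta^2L/180}.$$
Now set
$$p(w,y)=\int_{\mathbb R^2}|\mathcal Uf_v(y,y')|^2\,dy'.$$
Its degree is at most $2\ell\le(1+\delta)n_*$, and integration over $y'$ does not increase the $L^1$ error. ∎

### 3.2. Expansion of the posterior mean

Given a polynomial likelihood $p$, define
$$Z_{\mu,n}(y)=\sum_{j=0}^n\frac1{j!}\,\mathbb E_\mu\Big[\mathrm D_0^j\big(p(Q(\cdot),y)\big)[\xi]\Big],$$
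$$N_{\mu,n}(y)=\sum_{j=0}^n\frac1{j!}\,\mathbb E_\mu\Big[\mathrm D_0^j\big(R(\cdot)\,p(Q(\cdot),y)\big)[\xi]\Big].$$
Here $\mathrm D_0^jf[\xi]$ is the $j$-th Fréchet derivative at $0$, evaluated at $(\xi,\dots,\xi)$. Our approximation is
$$A_\mu(y)=\frac{N_{\mu,n}(y)}{\max\{Z_{\mu,n}(y),\|N_{\mu,n}(y)\|\}},\tag{3.2}$$
with $0/0=0$. It uses only the moments of $\mu$ and the derivatives of $Q$ and $R$ at $0$, up to order $n$.

**Lemma 3.3.** *Let $p$ have degree at most $m$, and suppose that $\|p(w,\cdot)-\varphi(\cdot-w)\|_{L^1}\le\Delta\le1$ for $|w|\le S$. Then the robust error of (3.2) on every admissible problem is at most*
$$6\Delta+24\cdot3^m\rho^{m-n}.$$

*Proof.* We may assume that $m$ is an integer. We first bound $p$ at complex arguments. Let $w\in\mathbb C^K$ satisfy $|w|\le\rho S$. Put $r=3\rho$ and
$$v=\frac{2\operatorname{Re}w}{r+1/r}+i\,\frac{2\operatorname{Im}w}{r-1/r}.$$
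Then $|v|\le S$ and $w=(rv+\bar v/r)/2$.

Consider the $L^1$-valued function $G(z)=z^{-m}p((zv+\bar v/z)/2,\cdot)$, which is a polynomial in $1/z$. For $|z|=1$, the argument of $p$ is real and has norm at most $S$, so $\|G(z)\|_{L^1}\le2$. The maximum principle, applied at $z=r$, gives
$$\|p(w,\cdot)\|_{L^1}\le2(3\rho)^m.$$

Fix $x\in B$. By (2.1), the holomorphic maps
$$s\mapsto p(Q(sx),\cdot),\qquad s\mapsto R(sx)\,p(Q(sx),\cdot)$$
have $L^1$ norm at most $2\rho(3\rho)^m$ on $|s|=\rho$. By Cauchy's estimates and $\rho\ge2$, their Taylor remainders of order $n$ at $s=1$ have norm at most $4\cdot3^m\rho^{m-n}$. The two Taylor polynomials at $s=1$ are therefore within
$$\Delta_1=\Delta+4\cdot3^m\rho^{m-n}$$
of $\varphi(\cdot-Q(x))$ and $R(x)\varphi(\cdot-Q(x))$, respectively, in $L^1$. Since $\mu'\le2\mu$ for $\mu'\in\mathcal C(\mu)$, Fubini's theorem yields
$$\int\sup_{\mu'}|Z_{\mu',n}-Z_{\mu'}|\,dy\le2\Delta_1,\qquad\int\sup_{\mu'}\|N_{\mu',n}-N_{\mu'}\|\,dy\le2\Delta_1.\tag{3.3}$$

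Finally, fix $y$ and $\mu'$ and omit them from the notation. Let $V$ be the denominator in (3.2). Since $Z=\max\{Z,\|N\|\}$, we have $|V-Z|\le|Z_n-Z|+\|N_n-N\|$. Together with $\|A\|\le1$ and $VA=N_n$, this gives
$$Z\|A-\bar R\|=\|(Z-V)A+N_n-N\|\le|Z_n-Z|+2\|N_n-N\|.$$
As $Z_{\mu'}=Z_\mu$, (3.3) bounds the robust error by $6\Delta_1$. ∎

**Theorem 3.4.** *Let $\delta\in(0,1]$, $\rho\ge e^{6/\delta}$ and $n\ge(1+\delta)n_*$. Then*
$$\mathcal E_n\le\mathcal E_n^{\rm rob}\le70\,\delta^{-1/4}e^{-\delta^2L/720}.$$
*The expansion (3.2) achieves this bound with a polynomial $p$ that depends only on $K$, $S$ and $\delta$.*

*Proof.* Apply Theorem 3.2 with $\delta/2$, and Lemma 3.3 with $m=(1+\delta/2)n_*$. The first error term is at most $43\,\delta^{-1/4}e^{-\delta^2L/720}$. For the second,
$$3^m\rho^{m-n}\le\big(3^{3/2}\rho^{-\delta/2}\big)^{n_*}\le\big(3^{3/2}e^{-3}\big)^{n_*}\le e^{-n_*}\le e^{-2L/5}.\qquad∎$$

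## 4. Lower bounds for the order

All problems in this section are linear, so the results hold for every $\rho\ge2$.

### 4.1. Polynomials on spherical caps

For a uniform prior on a sphere, the posterior concentrates on a cap around the direction of the data. We show that polynomials of degree below $n_*$ cannot concentrate on that cap.

In this subsection, $k\ge3$ and $q=k-2$. We now write $\beta(u)\propto(1-u^2)^{(q-1)/2}$ for the density of one coordinate of a uniform point on $\mathbb S^{k-1}$.

**Lemma 4.1.** *Let $0<t_0<t_1$ and $n(n+2q)\le q^2t_0$. Put*
$$u_1=\sqrt{\frac{t_1}{1+t_1}},\qquad J=\int_{t_0}^{t_1}\sqrt{1-\frac{t_0}t}\,\frac{dt}{1+t}.$$
*Then every real polynomial $P$ of degree at most $n$ satisfies*
$$\int_{u_1}^1|P|\beta\,du\le3q\,e^{-qJ/2}\int_{-1}^1|P|\beta\,du.$$

*Proof.* Assume $P\neq0$. Put $G(\theta)=P(\cos\theta)\sin^q\theta$ and $M=q\sqrt{1+t_0}\ge n+q$. Under $u=\cos\theta$, the measure $|P|\beta\,du$ is a constant multiple of $|G|\,d\theta$.

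The function $G$ is a trigonometric polynomial of degree at most $M$, and $|G|$ is even. Estimating each Fourier coefficient gives
$$\|G\|_\infty\le\frac{3M}\pi\int_0^\pi|G|\,d\theta.\tag{4.1}$$
Since $P(u)^2+P(-u)^2$ is a polynomial in $1-u^2$, there is a polynomial $F$ with
$$F(\sin^2\theta)=G(\theta)^2+G(\pi-\theta)^2.$$
It has degree at most $n+q$, is divisible by $z^q$, and satisfies $0\le F\le2\|G\|_\infty^2$ on $[0,1]$.

Let $z_0=1/(1+t_0)=q^2/M^2$. Let $g_0$ and $g_\infty$ be the Green functions of $\widehat{\mathbb C}\setminus[z_0,1]$ with poles at $0$ and $\infty$. The function $\log|F|+qg_0-Mg_\infty$ is subharmonic on this domain away from the poles, and bounded above near them. By the maximum principle,
$$|F|\le2\|G\|_\infty^2\,e^{-(qg_0-Mg_\infty)}.$$
For $0<z<z_0$, the Green functions are
$$g_\infty(z)=\int_z^{z_0}\frac{dr}{\sqrt{(z_0-r)(1-r)}},\qquad g_0(z)=\int_z^{z_0}\frac{\sqrt{z_0}\,dr}{r\sqrt{(z_0-r)(1-r)}}.$$
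Using $q\sqrt{z_0}=Mz_0$ and substituting $r=1/(1+t)$, we obtain
$$qg_0(z)-Mg_\infty(z)=M\int_z^{z_0}\sqrt{\frac{z_0-r}{1-r}}\,\frac{dr}r=q\int_{t_0}^{1/z-1}\sqrt{1-\frac{t_0}t}\,\frac{dt}{1+t}.$$

If $0<\theta\le\arccos u_1$, then $z=\sin^2\theta$ satisfies $1/z-1\ge t_1$. Hence $|G(\theta)|\le\sqrt2\,\|G\|_\infty e^{-qJ/2}$ on this interval. Its length is at most $\frac\pi2\sqrt{z_0}=\pi q/(2M)$. Integrating and applying (4.1) proves the claim. ∎

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1)$, $\delta^2L\ge C_0$ and $n\le(1-\delta)n_*$. Put $k=\min\{K,\lfloor S^4\rfloor\}$. Let $\zeta$ be uniform on $\mathbb S^{k-1}$, and let $Y=S\zeta+\varepsilon'$ with independent noise $\varepsilon'\sim\mathcal N(0,I_k)$.*

*Then there is a Borel function $h\colon[-1,1]\to[-1,1]$ such that*
$$\mathbb E[h(v\cdot\zeta)P(\zeta)]=0\tag{4.2}$$
*for all unit vectors $v$ and all polynomials $P$ of degree at most $n$, and*
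$$\mathbb E\big[h(\zeta\cdot Y/|Y|)\big]\ge1-4e^{-\delta^2L/512}.\tag{4.3}$$

*Proof.* For large $C_0$ we have $L\le k\le L^2$ and $\min\{k,S^2\}=L$. Moreover,
$$n(n+2k)\le(1-\delta)(1+1/L)\,kS^2.$$
For $k=K$, this follows from (2.2). For $k=\lfloor S^4\rfloor$, it follows from $n\le(1-\delta)S^2/2$ and $n/(2k)\le1/S^2$.

Put $s=S^2/k$, $t_0=(1-3\delta/4)s$ and $t_1=(1-\delta/4)s$. Since $1/L\le\delta/C_0$, we have $(1+1/L)(k/q)^2\le1+\delta/4$ for large $C_0$. Therefore $n(n+2q)\le q^2t_0$, and Lemma 4.1 applies.

Restricting the integral $J$ to $t\ge(1-\delta/2)s$ and using $q\ge k/2$ gives
$$qJ\ge(\delta/4)^{3/2}\frac{qs}{1+s}\ge\frac{\delta^{3/2}L}{32}\ge\frac{L^{1/4}}{32}.$$
The factor in Lemma 4.1 is thus at most $3L^2e^{-L^{1/4}/64}$, which is at most $1/2$ for large $C_0$. Consequently, univariate polynomials of degree at most $n$ satisfy
$$\Big|\int_{u_1}^1P\beta\,du\Big|\le\int_{-1}^{u_1}|P|\beta\,du.$$
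By the Hahn–Banach theorem, there is a function $h$ on $[-1,u_1)$ with $|h|\le1$ such that
$$\int_{-1}^{u_1}hP\beta\,du=-\int_{u_1}^1P\beta\,du$$
for all these $P$. Set $h=1$ on $[u_1,1]$. For a multivariate polynomial $P$ of degree at most $n$, the conditional mean $\mathbb E[P(\zeta)\mid v\cdot\zeta=u]$ is a polynomial in $u$ of degree at most $n$. This proves (4.2).

For (4.3), write $\varepsilon'=\varepsilon_1\zeta+\varepsilon_\perp$ with $\varepsilon_\perp\perp\zeta$. The angle between $\zeta$ and $Y$ has cotangent $(S+\varepsilon_1)/|\varepsilon_\perp|$. We use the Gaussian tail bound and $\mathbb P(\chi_k^2>(1+t)k)\le e^{-kt^2/8}$ for $0\le t\le1$. They show that
$$\varepsilon_1\ge-\delta S/16,\qquad|\varepsilon_\perp|^2\le(1+\delta/8)k$$
hold together with probability at least $1-2e^{-\delta^2L/512}$. On this event the cotangent is at least $\sqrt{t_1}$, so $h(\zeta\cdot Y/|Y|)=1$. Elsewhere $h\ge-1$. ∎

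### 4.2. Sharpness of the critical order

**Theorem 4.3.** *Let $\delta\in(0,1)$, $\delta^2L\ge C_0$ and $1\le n\le(1-\delta)n_*$. Then*
$$\mathcal E_n^{\rm rob}\ge1-4e^{-\delta^2L/512},\qquad\mathcal E_n\ge\frac{1-4e^{-\delta^2L/512}}n.$$
*Both bounds hold already for finite-dimensional linear problems. The first uses a scalar prediction. The second uses a vector-valued prediction with the maximum norm.*

*Proof.* Take $k,\zeta,Y,h$ from Lemma 4.2, and put $g(v,y')=\mathbb E[h(v\cdot\zeta)\mid Y=y']$. In both constructions the parameter is a pair $(x,b)$ with $x\in\mathbb R^k$, normed by the maximum of the two norms. We set
$$Q(x,b)=(Sx,0)\in\mathbb R^K,\qquad R(x,b)=b.$$
Write $y'$ for the first $k$ coordinates of the datum $y$. The remaining coordinates are independent noise.

*The robust error.* Let $\mu$ be the law of $(\zeta,b)$, where $b$ is an independent uniform sign. Given $y$ with $y'\ne0$, put $v=y'/|y'|$ and
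$$d\mu_\pm=\big(1\pm b\,h(v\cdot x)\big)\,d\mu.$$
These are probability measures bounded by $2\mu$, and they have the same $x$-marginal as $\mu$. Hence they belong to $\mathcal C(\mu)$. By (4.2), they have the same moments as $\mu$ up to order $n$.

Any method of order $n$ thus returns the same value for $\mu_+$ and $\mu_-$. Their posterior means at $y$ are $\pm g(v,y')$, so one of the two errors is at least $|g(v,y')|$. Integrating against $Z_\mu$ and using (4.3) gives the first bound.

*The mean error.* Bernstein's inequality states that $|P'(0)|\le n\max_{[-1,1]}|P|$ for polynomials of degree at most $n$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-1,1]$ of total variation $\|\lambda\|\le n$ with $\int P\,d\lambda=P'(0)$ for these $P$.

Its total mass is zero, so its positive and negative parts $\lambda^\pm$ each have mass $\|\lambda\|/2$. Let $\Lambda_\pm$ be independent of $\zeta$, with laws
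$$\frac2n\lambda^\pm+\Big(1-\frac{\|\lambda\|}n\Big)\delta_0,$$
where $\delta_0$ is the point mass at zero. Their moments of orders $2,\dots,n$ agree, and their means differ by $2/n$.

Choose a dense sequence $(v_j)$ in $\mathbb S^{k-1}$. Put $H(x)=(h(v_j\cdot x))_{j\le M}\in\ell_M^\infty$, and let $\mu_\pm$ be the law of $(\zeta,\Lambda_\pm H(\zeta))$.

Consider a monomial in $(x,b)$ of total degree at most $n$. If its degree in $b$ is one, both of its expectations vanish by (4.2). Otherwise they agree by the choice of $\Lambda_\pm$. Thus $A_{\mu_+}=A_{\mu_-}$.

The two priors generate the same data distribution. Their posterior means differ by $\frac2n(g(v_j,y'))_{j\le M}$. The triangle inequality gives
$$\mathcal E_n\ge\frac1n\,\mathbb E\max_{j\le M}|g(v_j,Y)|.$$
The function $g$ is continuous in $v$, since a rotation of $v$ can be transferred to the continuous posterior density. As $M\to\infty$, the expectation therefore increases to $\mathbb E\sup_v|g(v,Y)|$. This is at least the left side of (4.3). ∎

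For fixed $\delta$ and $\rho\ge e^{6/\delta}$, Theorems 3.4 and 4.3 give the threshold
$$\mathcal E_n^{\rm rob}\longrightarrow\begin{cases}1,&n\le(1-\delta)n_*,\\0,&n\ge(1+\delta)n_*,\end{cases}\qquad\text{as }L\to\infty,$$
with no restriction on the ratio of $K$ to $S^2$. If also $\log S=o(K)$, then $\log n_*=o(L)$. In that case $n_*$ is also the order at which $\mathcal E_n$ becomes exponentially small in $L$.

The same threshold governs the approximation of the posterior density for a fixed prior.

**Corollary 4.4.** *Let $\delta\in(0,1)$, and let $Q$ be linear with $\|Q\|\le S$. Let $\operatorname{dist}_n(y)$ be the $L^1(\mu)$ distance from the posterior density $\varphi(y-Q(\cdot))/Z_\mu(y)$ to the polynomials of degree at most $n$.*

1. *If $n\ge(1+\delta)n_*$, then $\mathbb E\operatorname{dist}_n(\eta)\le6\delta^{-1/4}e^{-\delta^2L/180}$ for every prior on $B$.*
2. *If $n\le(1-\delta)n_*$ and $\delta^2L\ge C_0$, then $\mathbb E\operatorname{dist}_n(\eta)\ge1-4e^{-\delta^2L/512}$ for $Q(x)=(Sx,0)$ and the spherical prior of Lemma 4.2.*

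*Proof.* For the first claim, use the polynomial $p(Q(\cdot),y)/Z_\mu(y)$, with $p$ from Theorem 3.2. For the second, integrate the difference between the density and any polynomial against $h(x\cdot y'/|y'|)$. By (4.2), this gives $\operatorname{dist}_n(y)\ge g(y'/|y'|,y')$. Now apply (4.3). ∎

### 4.3. Arbitrary numbers of measurements

The next bound applies to every $K\ge1$. It uses a scalar prediction and two priors that do not depend on the data.

**Theorem 4.5.** *For all integers $1\le k\le K$ and $n\ge0$,*
$$\mathcal E_n\ge1-2\Big(\frac{8(n+k)}{S\sqrt k}\Big)^{k/2}.$$

*Proof.* Put
$$D=\binom{n+k}k,\qquad\chi=(8k/S^2)^{k/2},\qquad M=\big\lceil\sqrt{D/\chi}\,\big\rceil.$$
For independent uniform points $x,x'$ in the unit ball of $\mathbb R^k$, extending one integral to all of $\mathbb R^k$ gives
$$\mathbb E\,e^{-S^2|x-x'|^2/8}\le(8/S^2)^{k/2}\,\Gamma(k/2+1)\le\chi.$$
Given $x$ and $x'$, the probability that $Sx+\varepsilon'$ is closer to $Sx'$ than to $Sx$ is at most $\frac12e^{-S^2|x-x'|^2/8}$.

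A union bound and averaging therefore provide distinct points $x_1,\dots,x_M$ in the ball with the following property. If $I$ is uniform on $\{1,\dots,M\}$ and $Y=Sx_I+\varepsilon'$, then the nearest-neighbor estimate $\hat I(Y)$ satisfies $\mathbb P(\hat I\ne I)\le(M-1)\chi/2$.

Let $h$ be an extreme point of the nonempty polytope
$$\Big\{h\in[-1,1]^M:\ \sum_ih_iP(x_i)=0\ \text{ whenever }\deg P\le n\Big\}.$$
There are at most $D$ independent equations, so all but at most $D$ entries of $h$ equal $\pm1$.

Use $Q$ and the scalar $R$ from Theorem 4.3. Let $\mu_\pm$ give mass $(1\pm bh_i)/(2M)$ to $(x_i,b)$ for $b\in\{-1,1\}$. These priors have the same moments up to order $n$ and the same data distribution. Their posterior means are $\pm\mathbb E[h_I\mid Y]$. Hence
$$\mathcal E_n\ge\mathbb E\big|\mathbb E[h_I\mid Y]\big|\ge\mathbb E[h_Ih_{\hat I}]\ge1-\frac DM-(M-1)\chi\ge1-2\sqrt{D\chi}.$$
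It remains to use $D\le(e(n+k)/k)^k$ and $e\sqrt8<8$. ∎

**Corollary 4.6.** *For every tolerance $\tau\in(0,1)$ there are constants $c,C,S_0>0$, depending only on $\tau$, such that for all $K\ge1$, $S\ge S_0$ and $\rho\ge2$,*
$$c\,n_*\le\min\{n:\mathcal E_n\le\tau\}\le\min\{n:\mathcal E_n^{\rm rob}\le\tau\}\le C\,n_*.$$

*Proof.* For the lower bound, put $\gamma=(1-\tau)^2/100$, assume $S\ge1/\gamma$, and take $k=\min\{K,\lfloor\gamma^2S^2\rfloor\}$. For $n\le\gamma S\sqrt k$, Theorem 4.5 gives
$$\mathcal E_n\ge1-2(16\gamma)^{k/2}\ge1-8\sqrt\gamma>\tau.$$
Since $k\ge\gamma^2L/2$, (2.3) shows that this covers all $n\le\gamma^2n_*/2$.

For the upper bound, fix a large integer $K_0$ and assume $S^2\ge K_0$. Apply Theorem 3.2 with $\delta=1$ in dimension $K'=\max\{K,K_0\}$. Set the additional coordinates of $w$ to zero and integrate out those of $y$.

The resulting polynomial has error at most $\min\{1,6e^{-K_0/180}\}$. By (2.3), its degree is at most $m=5\sqrt{K_0}\,n_*$, and $m\ge2K_0$. Lemma 3.3 with $n=\lceil3m\rceil$ gives
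$$\mathcal E_n^{\rm rob}\le36e^{-K_0/180}+24(3/4)^{2K_0}.$$
This is at most $\tau$ for large $K_0$. ∎

## 5. Computational considerations

The critical order behaves as follows.

| Regime | Critical order |
|---|---|
| $K\ll S^2$ | $n_*\sim S\sqrt K$ |
| $S^2=sK$ with $s$ fixed | $n_*=K(\sqrt{1+s}-1)$ |
| $K\gg S^2$ | $n_*\sim S^2/2$ |

In the notation of Remark 2.1, a fixed number of measurements requires, in the worst case, an order proportional to $\alpha/\sigma$. No fixed order works uniformly in the noise level, even after convergence of the reference point iteration. If each new measurement adds a fixed amount to $S^2$, the required order grows linearly in $K$. The upper bounds do not depend on the dimension of the parameter space.

For $n\ge3$, the priors in the robust bound of Theorem 4.3 share their first three moments with the product of a uniform spherical law and a uniform sign. They are therefore centered and skewless, with pairwise uncorrelated coordinates. That bound persists under the most favorable hypotheses of [5, Corollary 5.1].

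Our results concern the order of the information used. Evaluating (3.2) involves derivatives and moment tensors of order up to $n$, and we make no claim about its arithmetic cost or numerical stability. The numerical constants in the error bounds have not been optimized.

## 6. Conclusion

For bounded priors and Gaussian noise, the order $n_*=\sqrt{K^2+KS^2}-K$ marks how far local sensitivity analysis can be improved in the worst case. As $\min\{K,S^2\}\to\infty$, no resummation or change of the reference point gives a nontrivial robust error at a fixed fraction of this order. Just above it, a modified expansion is exponentially accurate for linear problems and for analytic problems of small amplitude.

For the mean error at a fixed tolerance, we have determined the optimal order up to constant factors. The exact constant in that case, and the corresponding thresholds for unbounded priors, remain open.
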